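# The Least Noise of Privacy-Preserving Dynamic Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback controller can be made differentially private by adding Gaussian noise to its output. We study the least level of such noise under which an unstable, strictly proper, discrete-time linear plant can still be stabilized, over all causal controllers, including nonlinear and time-varying ones. First, we show that this level is an explicit multiple of the least stabilizing gain, and that linear periodic controllers with one state approach it. Next, we compare the least gain with the *radial bound*, the reciprocal of the smallest peak gain of the plant on the circles between the unit circle and its fastest pole. The two are equal for four or more identical plants controlled jointly, and for a single plant whose gain on these circles peaks on the positive real axis. For a general plant of order $n$ and bounded spectral radius, their ratio is at most $e^{O(\sqrt n)}$, and the exponent $\sqrt n$ is sharp. Finally, for time-invariant controllers of unrestricted order, the least gain can be larger by an arbitrary factor, and deciding whether it is below one is NP-hard even for scalar plants.

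## I. Introduction

The commands of a controller reveal information about the measurements that drive it. Differential privacy limits this disclosure by adding noise, and for a linear system the required amount is proportional to the $H_\infty$-norm [2]. Kawano and Cao [1] turned this fact into a design principle: among the controllers that achieve tracking, choose one of small gain. They gave sufficient LMI conditions for an observer-based structure. Other designs likewise start from a chosen architecture, e.g. [3]. The limit of the principle has remained unknown. An unstable plant cannot be stabilized with arbitrarily small gain, so how little noise is enough?

For time-invariant controllers, this is the problem of minimum-norm strong stabilization, whose value is also called the robust instability radius [5]. The parity interlacing property decides whether the value is finite [4]. The reciprocal of the $L_\infty$-norm of the plant is a lower bound. Exact values are known for special classes, such as certain scalar plants with one or two unstable poles [5], [6] and certain rank-one networks [7]. The general problem is described as long-standing in [6].

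Privacy does not require a controller to be linear or time-invariant, so we minimize over all causal controllers. For a strictly proper plant $P$ of order $n$ whose poles have largest modulus $\rho>1$, define
$$
M(r):=\sup_{|z|=r}\|P(z)\|,\qquad \gamma_{\rm rad}:=\frac{1}{\min_{1\le r\le\rho}M(r)}. \tag{1}
$$
Our results are as follows.

1. The least level of Gaussian output noise is an explicit multiple of the least stabilizing gain $\gamma_*$. Linear periodic controllers with one state approach it.
2. For four or more copies of any plant, controlled jointly, $\gamma_*=\gamma_{\rm rad}$. The same holds for a single plant if $M(r)=\|P(r)\|$ on $[1,\rho]$. The numbers of inputs, outputs and unstable poles are unrestricted.
3. In general, $\gamma_{\rm rad}\le\gamma_*\le\rho^3e^{O(\sqrt n)}\gamma_{\rm rad}$, and the exponent $\sqrt n$ cannot be improved.
4. The time-invariant problem is NP-hard for scalar plants, with no restriction on the controller order.

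These results concern the noise needed for stability. We do not bound the period or the transient response of the controllers.

Several ingredients have predecessors. The inequality $\gamma_*\ge\gamma_{\rm rad}$ is an exponentially weighted small-gain argument of the kind used in dominance theory [8]. Our main contribution is its converse. Time-varying controllers are known to remove obstructions faced by time-invariant ones [9], and building a causal contraction from a pair of signals is a standard step in converse small-gain theorems [10]. The exponent $\sqrt n$ comes from an averaging idea of Newman [11]. The hardness proof starts from the logarithmic interpolation approach to stable controller design [12].

Section II reduces the noise problem to a steering problem with an energy constraint. Section III compares its threshold with (1). Section IV gives examples, including the one that proves sharpness. Section V treats time-invariant controllers, and Section VI concludes.

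**Notations:** The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $^*$ is the conjugate transpose. At a pole, $\|P(z)\|:=\infty$. For a signal $y$, let $Y_t:=[y(0);\cdots;y(t)]$. The standard Gaussian tail function is $\mathsf Q$.

## II. Differential Privacy and Controller Gain

In this section, we formulate the problem and reduce it to a question about single trajectories. Consider
$$
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t), \tag{2}
$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^q$. We assume that (2) is controllable and observable and that $A$ has spectral radius $\rho>1$. Let $P(z):=C(zI-A)^{-1}B$.

The tracking problem of [1], with a public reference and no plant feedthrough, takes this form after a solution of the regulator equations is subtracted. Then $y$ is the tracking error to be protected.

### A. Privacy-Preserving Controllers

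We consider controllers
$$
u(t)=K_t(Y_t)+w(t), \tag{3}
$$
where the $K_t$ are arbitrary Borel maps. Write $K(Y_t):=[K_0(Y_0);\cdots;K_t(Y_t)]$. The noise $w$ is a zero-mean Gaussian process. It has *level* $\sigma$ if the covariance $\Sigma_t$ of $W_t$ satisfies $0\prec\Sigma_t\preceq\sigma^2I$ for all $t$. Fix $c>0$, $\varepsilon>0$ and $0<\delta<1$.

**Definition II.1.** The controller (3) is *privacy-preserving* if the following conditions hold.

1. For all $t$, all $Y_t,Y_t'$ with $|Y_t-Y_t'|\le c$, and all Borel sets $\mathcal S$,
$$\mathbb P(K(Y_t)+W_t\in\mathcal S)\le e^\varepsilon\,\mathbb P(K(Y_t')+W_t\in\mathcal S)+\delta.$$
2. For every initial state, the closed loop satisfies $\sup_t\mathbb E|x(t)|<\infty$.

The infimum of the noise levels of such controllers is denoted by $\sigma_*$. ◁

We use the exact privacy condition of [13]. Two Gaussian laws with a common covariance, whose means are at Mahalanobis distance $d$, satisfy the inequality in 1) for all $\mathcal S$ if and only if $d\le\mu$. Here $\mu>0$ is the unique solution of
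$$
\mathsf Q(\varepsilon/\mu-\mu/2)-e^\varepsilon\,\mathsf Q(\varepsilon/\mu+\mu/2)=\delta .
$$

### B. Steering With an Energy Balance

Given $\gamma>0$, we attach to (2) the *balance*
$$
E(t+1)=E(t)+\gamma^2|y(t)|^2-|u(t)|^2. \tag{4}
$$

**Definition II.2.** A pair $(x,E)$ is *winning* if, starting from it, some finite input sequence steers the state to zero with a nonnegative balance throughout. The gain $\gamma$ is *feasible* if $(x,0)$ is winning for every $x$. The infimum of the feasible gains is denoted by $\gamma_*$. ◁

Feasibility is monotone in $\gamma$. A pair that can be driven to a winning pair with nonnegative balance is winning. We also use the following facts.

- **(W1)** If $(x,E)$ is winning, so is $(ax,a^2E')$ for $a\in\mathbb R$ and $E'\ge E$.
- **(W2)** By controllability, there is $c_0$ such that $(x,E)$ is winning whenever $E\ge c_0|x|^2$.
- **(W3)** By observability, $n$ steps of zero input from $(x,0)$ with $x\ne0$ produce a positive balance. Moreover, there is $c_1$ such that every trajectory satisfies
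$$
|x(t)|^2\le c_1\sum_{s=t-n}^{t-1}\big(|y(s)|^2+|u(s)|^2\big),\qquad t\ge n. \tag{5}
$$

**Lemma II.3.** Let $g,b\ge0$. Suppose that from every initial state there is a trajectory of (2) with $\liminf_t|x(t)|<\infty$ and $|U_t|^2\le g^2|Y_t|^2+b$ for all $t$. Then $\gamma_*\le g$.

*Proof.* Take $\gamma>g$ and $E(0)=b+1$. Along such a trajectory,
$$E(t+1)\ge1+(\gamma^2-g^2)|Y_t|^2 .$$
If $y\notin\ell_2$, then $E(t)\to\infty$. If $y\in\ell_2$, then $u\in\ell_2$, and $x(t)\to0$ by (5). In both cases (W2) applies at some time. Thus $(x,b+1)$ is winning for every $x$. By (W1), every pair with $E>0$ is winning. By (W3), $\gamma$ is feasible. ∎

**Theorem II.4.** It holds that
$$\sigma_*=c\,\gamma_*/\mu .$$
For every $\gamma>\gamma_*$, there is a linear periodic controller with one scalar state and $\ell_2$-gain at most $\gamma$ that, without noise, brings every initial plant state to zero in one period. With i.i.d. noise of covariance $(c\gamma/\mu)^2I$, it is privacy-preserving.

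*Proof.* Consider a privacy-preserving controller of level $\sigma$, and let $g:=\sigma\mu/c$. Privacy gives $|K(Y_t)-K(Y_t')|\le gc$ whenever $|Y_t-Y_t'|\le c$. Subdividing a segment yields, for all $Y_t,Y_t'$,
$$|K(Y_t)-K(Y_t')|\le g|Y_t-Y_t'|+gc .$$
Run the closed loop from $x$ and from $0$ with the same noise. The noise cancels in the difference of the inputs. For each $g'>g$, the difference trajectory therefore satisfies $|U_t|^2\le g'^2|Y_t|^2+b$, where $b$ depends only on $g,g',c$. By Fatou's lemma, its state has $\liminf_t|x(t)|<\infty$ almost surely. Lemma II.3 gives $\gamma_*\le g'$, and hence $\sigma\ge c\gamma_*/\mu$.

Conversely, let $\gamma$ be feasible. For a given $x\neq 0$, take a winning trajectory $(u^\circ,y^\circ,E)$ from $(x,0)$. By (4), the vectors
$$a_t:=[\sqrt{E(t)};\gamma y^\circ(t)],\qquad b_t:=[\sqrt{E(t+1)};u^\circ(t)]$$
have equal norms. Let $G_t:=b_ta_t^\top/|a_t|^2$, with $G_t:=0$ if $a_t=0$, and use
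$$
\begin{bmatrix}x_c(t+1)\\u(t)\end{bmatrix}=G_t\begin{bmatrix}x_c(t)\\ \gamma y(t)\end{bmatrix},\qquad x_c(0)=0. \tag{6}
$$
At the last step, replace the first row of $G_t$ by zero. This finite stage resets $x_c$, and it acts on the plant state by a linear map that annihilates $x$.

We concatenate such stages. If the state map $\Phi$ of the stages built so far is nonzero, we design the next stage for a nonzero vector in the range of $\Phi$. This lowers the rank, so $\Phi=0$ after at most $n$ stages. We then repeat the schedule periodically.

Since $\|G_t\|\le1$, every input $y$ gives $x_c(t+1)^2+|u(t)|^2\le x_c(t)^2+\gamma^2|y(t)|^2$. The gain is thus at most $\gamma$, which proves privacy. The closed loop is linear and periodic with nilpotent monodromy matrix, so its moments under i.i.d. Gaussian noise are bounded. ∎

**Remark II.5.** By Lemma II.3 and (6), $\gamma_*$ is the infimal $\ell_2$-gain of a causal controller that keeps all noise-free trajectories bounded. It is thus also the robust instability radius for unstructured nonlinear or time-varying perturbations. ◁

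## III. The Least Stabilizing Gain

In this section, we relate $\gamma_*$ to the frequency response. By *$N$ copies* of a plant we mean $(A\otimes I_N,B\otimes I_N,C\otimes I_N)$ under one joint controller, with adjacency measured on the joint output. This does not change $M$ or $\gamma_{\rm rad}$.

**Theorem III.1.** There is an absolute constant $\kappa$ such that every plant (2) satisfies
$$
\gamma_{\rm rad}\le\gamma_*\le\rho^3e^{\kappa\sqrt n}\,\gamma_{\rm rad}. \tag{7}
$$
Moreover, $\gamma_*=\gamma_{\rm rad}$, and hence
$$\sigma_*=\frac{c}{\mu\,\min_{1\le r\le\rho}M(r)},$$
in each of the following cases:

1. the plant consists of $N\ge4$ copies of an arbitrary plant (2);
2. $M(r)=\|P(r)\|$ for all $r\in[1,\rho]$. ◁

**Remark III.2.** By Hadamard's three-circles theorem, $\log M(r)$ is convex in $\log r$ between consecutive pole moduli. Computing $\gamma_{\rm rad}$ therefore takes at most $n$ scalar convex minimizations of an $L_\infty$-norm. ◁

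The idea of the upper bounds is as follows. A trajectory first locks onto an exponential mode slightly faster than the fastest pole. It then lowers its growth rate through modes that the plant amplifies strongly enough, changing frequency when necessary. Near the unit circle, it accumulates enough balance to be steered to zero.

### A. Lower Bound

Let $\gamma$ be feasible, and suppose that $\gamma M(r)<1$ for some $r\in[1,\rho]$. Then no eigenvalue of $A$ has modulus $r$, and $r<\rho$. Take $x_0\ne0$ in the real spectral subspace of the eigenvalues of modulus greater than $r$. Extend a winning trajectory from $(x_0,0)$ forward by zero, and backward by the free motion in that subspace.

After multiplication by $r^{-t}$, all signals belong to $\ell_2(\mathbb Z)$. Summation by parts with $E(t)\ge0$, followed by Parseval's identity, gives
$$
\sum_t r^{-2t}|u(t)|^2\le\gamma^2\sum_t r^{-2t}|y(t)|^2\le\gamma^2M(r)^2\sum_t r^{-2t}|u(t)|^2 .
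$$
Hence $u=0$. The free motion from $x_0$ never reaches zero, which is a contradiction. Thus $\gamma_*\ge\gamma_{\rm rad}$.

### B. Exponential Modes

Fix $\gamma$. A *mode* of *radius* $|z|>1$ is a complex triple $\mathfrak m=(z,\xi,v)$ with
$$
z\xi=A\xi+Bv,\qquad(\xi,v)\ne0. \tag{8}
$$
By controllability, the solution space of this linear equation has dimension $m$ and varies continuously with $z\in\mathbb C$. Let $\mathcal T_{\mathfrak m}$ be the real vector space of the trajectories
$$(x(t),u(t))={\rm Re}\big(az^t(\xi,v)\big),\qquad t\in\mathbb Z,\quad a\in\mathbb C .$$
We use only two kinds of modes. A *real* mode has real $z,\xi,v$, and we then take $a$ real. A *planar* mode has $\dim\mathcal T_{\mathfrak m}=2$, which is automatic if $z\notin\mathbb R$.

For a finite sum $\tau$ of such trajectories, define
$$E_\tau(t):=\sum_{s<t}\big(\gamma^2|y_\tau(s)|^2-|u_\tau(s)|^2\big).$$

**Definition III.3.** A mode is *positive* if $E_\tau(0)>0$ for all nonzero $\tau\in\mathcal T_{\mathfrak m}$. It is *good* if $(x_\tau(0),E_\tau(0))$ lies in the interior of the set of winning pairs for all such $\tau$. Two modes are *compatible* if the sum of their spaces is direct and $E_\tau(0)>0$ for all nonzero $\tau$ in the sum. ◁

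**Lemma III.4.** For all $e,R>0$, there is $\beta>0$ with the following property. Let $(x,u,E)$ solve (2) and (4), with $E(t)\ge e$ for $t\ge0$ and $|x(t)|,|u(t)|\le R$ for $0\le t\le n$. Suppose that
$$(x(t),u(t))=(x_\tau(t),u_\tau(t))+o(|z|^t)$$
for a nonzero trajectory $\tau$ of a good mode of radius $|z|$. Then every pair within distance $\beta$ of $(x(0),E(0))$ is winning.

*Proof.* Start from a perturbed pair. By controllability, an input correction of size $O(\beta)$ during the first $n$ steps returns the state to $x(n)$. Afterward, apply $u$. The new balance $\tilde E$ differs from $E$ by $O(\beta)$, with a constant depending only on $R$, $\gamma$ and the plant. It is therefore nonnegative for small $\beta$.

Since $|z|>1$, we have $\tilde E(t)=E_\tau(t)+o(|z|^{2t})$. The pair $(x_\tau(t)/|z|^t,E_\tau(t)/|z|^{2t})$ is the initial pair of the trajectory with coefficient $a(z/|z|)^t$. These pairs lie in a compact subset of the interior of the winning set. By (W1), $(x(t),\tilde E(t))$ is winning for large $t$. ∎

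The constant $\beta$ does not depend on the good mode or on the speed of convergence. This uniformity gives the next lemma.

**Lemma III.5.** The following statements hold.

1. Goodness is locally constant on the set of positive planar modes, and on the set of positive real modes.
2. If $\mathfrak m_1,\mathfrak m_2$ are compatible, $|z_2|>|z_1|$, and $\mathfrak m_2$ is good, then $\mathfrak m_1$ is good.
3. Two compatible planar modes of equal radius are both good or both not good.
4. Let $(z_0,\xi_0,v_0)$ solve (8) with $|z_0|=1$ and $\gamma|C\xi_0|>|v_0|$. If $z_0\notin\mathbb R$, all sufficiently close modes are good. If the triple is real, all sufficiently close real modes are good.

*Proof.* 1) Near a positive mode, the trajectories with $|a|=1$ satisfy $E_\tau(t)\ge e|z|^{2t}$ and the bounds of Lemma III.4, with common constants $e,R$. Shrink the neighborhood so that initial pairs with the same $a$ are within $\beta/2$ of each other. If one mode in the neighborhood is good, Lemma III.4 shows that all are.

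2) Fix nonzero $\tau_i\in\mathcal T_{\mathfrak m_i}$. The direct sum is shift-invariant, and $E_\tau(0)$ is a positive definite quadratic form on it. The forward shifts of $\tau_1$ are bounded away from zero. Hence $E_{\tau_1+\lambda\tau_2}(t)\ge e>0$, uniformly in $t\ge0$ and $0<\lambda\le1$. Each of these trajectories equals $\lambda\tau_2+o(|z_2|^t)$. Apply Lemma III.4 and let $\lambda\to0$.

3) Suppose that $\mathfrak m_2$ is good. Perturb it to a slightly larger radius. Compatibility persists by continuity, and goodness persists by 1). Now apply 2).

4) For $|a|=1$ and $z$ near a nonreal $z_0$, summing geometric series gives
$$E_\tau(0)=\frac{\gamma^2|C\xi|^2-|v|^2}{2(|z|^2-1)}+O(1).$$
For real modes, $E_\tau(0)=(\gamma^2|C\xi|^2-|v|^2)/(z^2-1)$. In both cases $E_\tau(0)\to\infty$ while $x_\tau(0)$ stays bounded, so (W2) applies. ∎

It remains to enter a mode from an arbitrary state. Choose an eigenvalue $p$ with $|p|=\rho$ and a row vector $\ell\ne0$ with $\ell A=p\ell$. Let $v:=(\ell B/p)^*$, which is nonzero by controllability. If $p$ is real, we require ${\rm Re}\,v\ne0$, which holds for real $\ell$. For $\eta>0$, define the *entry mode*
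$$\mathfrak m_\eta:=(z_\eta,\xi_\eta,v),\qquad z_\eta:=(1+\eta)p,\qquad \xi_\eta:=(z_\eta I-A)^{-1}Bv .$$
We have $\ell\xi_\eta=|v|^2/\eta$, and $[pI-A;\,C]$ has full column rank. Consequently,
$$
|C\xi_\eta|\to\infty\quad\text{as }\eta\to0. \tag{9}
$$

**Lemma III.6.** If $\mathfrak m_\eta$ is good for all small $\eta>0$, then $\gamma$ is feasible.

*Proof.* By (W3), it suffices to start from a pair $(x(0),E_0)$ with $E_0>0$. Put
$$b(t):={\rm Re}\big(v(p/\rho)^t\big),\qquad\vartheta(t):={\rm Re}\big(p^{-t}\ell x(t)\big).$$
The sum $|b(t)|^2+|b(t+1)|^2$ is bounded below by a positive constant. Apply
$$u(t)=a\,{\rm Re}(vz_\eta^t)=a|z_\eta|^tb(t),$$
where $a\ne0$ is real and $a\vartheta(0)\ge0$. Then
$$\vartheta(t+1)-\vartheta(t)=a(1+\eta)^t|b(t)|^2 .$$
Let $k\ge n$ be an integer and $\eta\le1/k$. All increments have the same sign. For $t\ge2k$, the last $2k$ of them give
$$|x(t)|\ge c_2k|a||z_\eta|^t,$$
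where $c_2>0$ is independent of $k,\eta,a$. On the other hand, $|U_{t-1}|^2\le a^2|v|^2|z_\eta|^{2t}/(\rho^2-1)$. By (5), a sufficiently large $k$ ensures $\gamma|Y_{t-1}|\ge|U_{t-1}|$ for all $t\ge2k$.

Fix this $k$, and fix $\eta\le1/k$ such that $\mathfrak m_\eta$ is good. Choose $|a|$ so small that $|U_{2k}|^2\le E_0/2$. The balance is then always at least $E_0/2$. Since $|z_\eta|>\rho$, we have $x(t)=a\,{\rm Re}(\xi_\eta z_\eta^t)+o(|z_\eta|^t)$, and Lemma III.4 applies. ∎

In each case below, we construct a family $\mathcal F$ of positive modes, all planar or all real, with the following properties.

- **(F1)** Every $r\in(1,\rho]$ is the radius of a member. Each member can be deformed continuously within $\mathcal F$ to all nearby radii.
- **(F2)** Members of equal radius $r\in(1,\rho]$ are all good or all not good.
- **(F3)** Some member of radius less than $\rho$ is good.

By Lemma III.5 1), goodness is then a locally constant function of $r\in(1,\rho]$. Hence every member of radius at most $\rho$ is good.

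### C. Exact Cases

Let $\gamma>\gamma_{\rm rad}$.

*Case 1.* Let $A,B,C$ describe one copy. Let $\mathcal F$ consist of the triples $(z,\xi\otimes\psi,v\otimes\psi)$, where $(z,\xi,v)$ is a mode of one copy with $\gamma|C\xi|>|v|$, and $\psi=\psi_1+i\psi_2$ with orthonormal $\psi_1,\psi_2\in\mathbb R^N$.

For every complex vector $f$, we have $|{\rm Re}(f\otimes\psi)|=|f|$. The members are therefore planar and positive, with
$$E_\tau(0)=|a|^2\,\frac{\gamma^2|C\xi|^2-|v|^2}{|z|^2-1}.$$
Property (F1) follows from $\gamma M(r)>1$. Property (F3) follows from $\gamma M(1)>1$ and Lemma III.5 4).

Take two members of equal radius. Since $N\ge4$, we can rotate the frame $(\psi_1,\psi_2)$ of one continuously until it is orthogonal to the frame of the other. This preserves goodness by Lemma III.5 1). The signals of the two modes are now orthogonal at every instant, so their balances add and the modes are compatible. Lemma III.5 3) gives (F2), in fact for every radius.

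It follows that all members of radius slightly greater than $\rho$ are also good. For the left eigenvector $\ell\otimes\psi^*$, the entry mode is $(z_\eta,\xi_\eta\otimes\psi,v\otimes\psi)$, and ${\rm Re}(v\otimes\psi)\neq0$. By (9), this mode belongs to $\mathcal F$ for small $\eta$. Lemma III.6 shows that $\gamma$ is feasible.

*Case 2.* Let $\mathcal F$ consist of the real modes with $z=r>1$ and $\gamma|C\xi|>|v|$. Real solutions of (8) with this inequality exist for every $r\in[1,\rho]$. Indeed, $\gamma\|P(r)\|>1$, and at a pole we can take an eigenvector $\xi$ and $v=0$. This gives (F1) and (F3).

For fixed $r$, the members form the positive set of a real quadratic form, which is connected up to sign. Thus (F2) holds for every radius. Finally, $\rho$ is an eigenvalue because $\|P(\rho)\|=M(\rho)=\infty$. The real entry mode for $p=\rho$ belongs to $\mathcal F$ for small $\eta$, and we conclude as in Case 1.

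### D. General Plants

Without spare copies, two modes can cancel each other in the output. We prevent this by separating their frequencies. For $|z|,|z'|>1$, let
$$d(z,z'):=\frac{|z-z'|}{|1-z\bar z'|},\qquad d_0:=\frac{e^{-\sqrt n}}{27\rho n}.$$
The following lemma is proved in the Appendix.

**Lemma III.7.** There is an absolute constant $\kappa_1>0$ with the following property, where $\gamma_0:=e^{\kappa_1\sqrt n}\gamma_{\rm rad}$. For any $r\in(1,\rho]$ and any $z_1,z_2$ of modulus $r$, there is a point $z$ of modulus $r$, not a pole, such that $\gamma_0\|P(z)\|>1$ and
$$d(z,z')>d_0\quad\text{for all }z'\in\{\bar z,z_1,\bar z_1,z_2,\bar z_2\}.\qquad ◁$$

Let $\|\cdot\|_-$ denote the $\ell_2$-norm over $t<0$. Consider a trajectory $\sum_ja_j\zeta_j^t(\xi_j,v_j)$ made of modes with distinct $\zeta_j$ and $C\xi_j\ne0$. The filter $\prod_{l\ne j}(z-\zeta_l)/(1-\bar\zeta_lz)$ is causal, stable and all-pass, so it does not increase $\|\cdot\|_-$. It removes every term of $y$ except the $j$th. Hence
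$$\|y\|_-\ge|a_j|\,|C\xi_j|\,\|\zeta_j^t\|_-\prod_{l\ne j}d(\zeta_l,\zeta_j),$$
and the triangle inequality gives
$$
\|u\|_-\le\|y\|_-\sum_j\frac{|v_j|}{|C\xi_j|\prod_{l\ne j}d(\zeta_l,\zeta_j)}. \tag{10}
$$

Take $\gamma>4\gamma_0/d_0^3$. Let $\mathcal F$ consist of the modes with $\gamma_0|C\xi|>|v|$ and $d(z,\bar z)>d_0$. These are planar, and they are positive by (10). Also by (10), two members are compatible if their four points $z_1,\bar z_1,z_2,\bar z_2$ have mutual distances greater than $d_0$.

Lemma III.7 gives (F1). For two members of equal radius, it provides a third member compatible with both, so (F2) follows from Lemma III.5 3). For (F3), use $\gamma_0M(1)>1$ and Lemma III.5 4), noting that $d(z,\bar z)\to1$ as $z$ approaches a nonreal point of the unit circle.

Now apply Lemma III.7 with $z_1=z_2=p$. It yields a good member of radius $\rho$ that is separated from $p$ and $\bar p$. Perturb it to a good member $\mathfrak m$ of radius greater than $\rho$, keeping the separation.

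Apply (10) to $\mathfrak m$ together with the entry mode, taking $\ell$ real if $p$ is real. For small $\eta$, the two terms of $\mathfrak m$ contribute at most $2\gamma_0/d_0^3$ to the sum. The terms of $\mathfrak m_\eta$ tend to zero by (9). The two modes are thus compatible, and $\mathfrak m_\eta$ is good by Lemma III.5 2). Lemma III.6 yields
$$\gamma_*\le4\,(27\rho n)^3e^{(\kappa_1+3)\sqrt n}\,\gamma_{\rm rad}.$$
This proves (7) and completes the proof of Theorem III.1. ∎

## IV. Examples

### A. Real Poles and Delays

Let $P(z)=1/\prod_j(z-p_j)$ with all $p_j\ge0$ and $\rho=\max_jp_j>1$. Case 2 applies, and
$$\sigma_*=\frac c\mu\max_{1\le r\le\rho}\prod_j|r-p_j| .$$
For $P(z)=z^{-k}/(z-\rho)$, this gives $\gamma_*=\max_{1\le r\le\rho}r^k(\rho-r)$. The least noise grows exponentially with the delay $k$, whereas the $L_\infty$ lower bound on the gain stays at $\rho-1$.

### B. The Cost of Time Invariance

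For $0<\eta\le1/4$, consider
$$P(z)=\frac{\eta}{z-2}+\frac{z-2}{z(z+2)} .$$
Since $|P(-r)|\ge3-1/12$ on $[1,2]$, we have $\gamma_{\rm rad}<0.35$. Thus $\gamma_*<0.35$ for four copies. By (7), $\gamma_*$ is bounded independently of $\eta$ also for one copy.

On the circle $|z-2|=\sqrt\eta$, however, $|P|<2\sqrt\eta$. If a stable time-invariant controller $K$ has norm at most $1/(2\sqrt\eta)$, then $\det(I-PK)$ has winding number zero on this circle. The closed loop then keeps a pole inside it, for any number of copies. The loss caused by time invariance is therefore unbounded already at order three.

### C. Sharpness of the Exponent

**Proposition IV.1.** For every integer $k\ge6$, there is a scalar plant of order $n=4k^2+3$ with $\rho<3$, $\gamma_{\rm rad}\le3$ and $\gamma_*\ge2^k/36$.

*Proof.* Let $\eta:=2^{-k}$, $a_j:=1-2^{-j}$, and $P(z):=H(z/2)+S(z/2)$, where
$$
H(\zeta):=\frac{\eta(\zeta-1)}{(\zeta-1)^2-\eta^2},\qquad
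S(\zeta):=\frac{2^{-4k}}{\zeta}\prod_{j=1}^k\Big(\frac{1+a_j\zeta}{\zeta+a_j}\Big)^{4k}.
$$
Then $\rho=2(1+\eta)$.

First, we bound $\gamma_{\rm rad}$. For $s\in[1/2,1-\eta]$, some $j$ satisfies $|s-a_j|/(1-a_js)\le1/2$. Hence $|S(-s)|\ge1$, while $|H(-s)|\le\eta$. For $s\in[1-\eta,1+\eta]$, choose $\zeta$ with $|\zeta|=s$ and $|\zeta-1|=2\eta$. Then $|H(\zeta)|\ge2/5$ and $|S(\zeta)|\le2^{1-4k}(1+2\eta)^{2k^2}<1/15$. Thus $M\ge1/3$ on $[1,\rho]$.

Next, we show that $\gamma:=1/(36\eta)\ge1$ is not feasible. Divide all signals by $2^t$. The plant becomes
$$\alpha(t+1)=\alpha(t)+\eta\beta(t),\qquad\beta(t+1)=\beta(t)+\eta\alpha(t)+\eta u(t),\qquad y=\beta+Su .$$
Start from $\alpha=\beta=1$, with $S$ at rest and zero balance. A nonnegative balance implies
$$
|u(t)|\le\gamma\sum_{j=0}^t2^{-j}|y(t-j)| . \tag{11}
$$
The impulse response of a stable scalar system of order at most $n$ has $\ell_1$-norm at most $2n+1$ times its $H_\infty$-norm [14]. For $S$, this bound is $L:=(2n+1)2^{-4k}$, and $100\gamma^3L\le1/2$.

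We claim that, for all $t$,
$$\alpha(t)\ge1,\qquad\frac1{5\gamma}\le\frac{\beta(t)}{\alpha(t)}\le5\gamma,\qquad|u(t)|\le4\gamma\beta(t).$$
Assume the first two conditions up to time $t$ and the third before time $t$. Then $\alpha$ is increasing up to $t$. For $s<t$, we have $\beta(s+1)\ge\frac34\beta(s)$ and $|u(s)|\le100\gamma^3\beta(t)$. Since $S$ is strictly causal, $|(Su)(s)|\le\beta(t)/2$ for $s\le t$. Now (11) gives $|u(t)|\le\gamma(3+1)\beta(t)$.

With $g:=u(t)/\beta(t)$, the ratio $\lambda=\beta/\alpha$ is updated by
$$\lambda\mapsto\frac{(1+\eta g)\lambda+\eta}{1+\eta\lambda}=\lambda+\eta\,\frac{1+g\lambda-\lambda^2}{1+\eta\lambda}.$$
For $|g|\le4\gamma$, this map is increasing and moves both endpoints of $[1/(5\gamma),5\gamma]$ inward. The claim follows by induction, so the state never reaches zero. ∎

In particular, one copy of this plant needs a noise level larger by a factor $e^{\Omega(\sqrt n)}$ than four copies controlled jointly.

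## V. Time-Invariant Controllers

The LMI conditions in [1] are only sufficient. In this section, we show that the underlying time-invariant problem has no exact polynomial-time test unless P = NP. The symbols in the proof are local to this section.

**Theorem V.1.** Given a strictly proper scalar plant with rational coefficients, it is NP-hard to decide whether some stable real-rational controller $K$, of any order, stabilizes it with $\|K\|_{H_\infty}<1$.

*Proof.* We reduce from PARTITION: given positive integers $a_1,\dots,a_k$, decide whether $\sum_j\sigma_ja_j=0$ for some signs $\sigma_j$. We work in the right half-plane through $s=(z-1)/(z+1)$, so that $z=\infty$ corresponds to $s=1$.

Let $\theta:=4^{-L}$ and $\Lambda:=20L$. All constants in $O(\cdot)$ are bounded by a fixed polynomial in $\Lambda$ and $\sum_ja_j$. We take the integer $L$ to be a sufficiently large multiple of $\lceil\log(2+\sum_ja_j)\rceil$.

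*The plant.* Choose rationals $b_j\ge1$ with $|b_j^2-a_j|\le\theta$, and set
$$x_j:=1+j\theta,\quad s_j:=\theta^4b_j+ix_j,\quad m_j:=\theta^4b_j\frac{\Lambda^2+\pi^2}{\Lambda},\quad\xi_j:=x_j+\sigma_j\theta^4b_j\frac\pi\Lambda .$$
Let $\nu_0$ have atoms of mass $m_j$ at $x_j$, and let $\nu_\sigma$ have atoms of mass $m_j$ at $\xi_j$. For a measure $\nu$ on $[0,\infty)$, put
$$
h_\nu(s):=\Lambda s+\int\frac{2s}{s^2+\omega^2}\,d\nu(\omega). \tag{12}
$$
The *nodes* are $1,2,3,s_j,\bar s_j$. Define conjugate-symmetric target values by
$$w(\alpha):=h_{\nu_0}(\alpha)\ \ (\alpha=1,2,3),\qquad w(s_j):=h_{\nu_0}(s_j)-\frac{m_j}{s_j-ix_j}+\Lambda+i\pi .$$
Since $m_j/(s_j-i\xi_j)=\Lambda+i\pi\sigma_j$, Taylor expansion gives
$$
h_{\nu_\sigma}(s_j)=w(s_j)+i\pi(\sigma_j-1)+O(\theta^6). \tag{13}
$$
For a fixed smooth $f$ and $\beta:=\pi(1+\pi^2/\Lambda^2)$, it also gives
$$
\int f\,d(\nu_\sigma-\nu_0)=f'(1)\,\beta\,\theta^8\sum_j\sigma_ja_j+O(\theta^9). \tag{14}
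$$

Let $\Theta(s):=\prod_\lambda(s-\lambda)/(s+\bar\lambda)$, the product being over the nodes, and let $\Theta_\lambda$ omit the factor of $\lambda$. The numbers $|\Theta_\lambda(\lambda)|$ are bounded below by an absolute constant. Hence conjugate-symmetric data $d_\lambda$ have the real stable interpolant $\sum_\lambda d_\lambda\Theta_\lambda/\Theta_\lambda(\lambda)$, of norm $O(\max|d_\lambda|)$.

In this way we compute, in polynomial time, a stable function $D$ with rational coefficients such that
$$D(\lambda)=\exp\big(-w(\lambda)-\theta^{17/2}+O(\theta^9)\big)$$
at every node. Since ${\rm Re}\,w\ge\Lambda$, we have $\|D\|_{H_\infty}=O(\theta^9)$. The plant is $P:=\Theta/D$. It is strictly proper in $z$, and the factorization is coprime. A stable $K$ stabilizes it if and only if $D-\Theta K$ has no zero in the closed right half-plane, including infinity.

*A partition gives a controller.* An atom whose term $m/(s_j-i\xi)$ equals a given $T$ has
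$$m=\theta^4b_j|T|^2/{\rm Re}\,T,\qquad\xi=x_j+\theta^4b_j\,{\rm Im}\,T/{\rm Re}\,T .$$
Adjust the $j$th atom of $\nu_\sigma$ so that this term cancels the error in (13). Masses and positions change by $O(\theta^{10})$, so all other terms change by $O(\theta^9)$ at the nodes. Together with (14), the resulting positive real function matches $w$ modulo $2\pi i$, within $O(\theta^9)$, at every node.

Precompose this function with $(s+\epsilon)/(1+\epsilon s)$ for a sufficiently small $\epsilon>0$. Then add $\theta^{17/2}$ and an interpolant of norm $O(\theta^9)$. We obtain a real function $h$, analytic on the closed half-plane including infinity, with $e^{-h}=D$ at the nodes and ${\rm Re}\,h\ge\theta^{17/2}/2$.

The function $K:=(D-e^{-h})/\Theta$ is analytic there and has norm less than one. Moreover, $D-\Theta K=e^{-h}$ is bounded away from zero. A close stable real-rational approximation of $K$ is the required controller.

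*A controller gives a partition.* Given $K$, let
$$h:=\log(1+\|D\|_{H_\infty})-\log(D-\Theta K),$$
with the branch that is real on the positive axis. This function is positive real. By the Herglotz representation, it has the form (12) for a positive measure $\nu$, with $\Lambda$ replaced by some $\Lambda'\ge0$. For some odd integers $\sigma_j$,
$$h(\alpha)=w(\alpha)+O(\theta^{17/2}),\qquad h(s_j)=w(s_j)+i\pi(\sigma_j-1)+O(\theta^{17/2}).$$
If $R(\omega)=\sum_\lambda c_\lambda/(\omega^2+\lambda^2)$ is $O(\omega^{-4})$ at infinity, then $\sum_\lambda c_\lambda=0$. Therefore, whatever the value of $\Lambda'$,
$$
\int R\,d\nu=\sum_\lambda c_\lambda\frac{h(\lambda)}{2\lambda}. \tag{15}
$$
Apply this to $f_l(\omega):=\omega^{2l}/((1+\omega^2)(4+\omega^2)(9+\omega^2))$, $l=0,1$. We obtain
$$
\int f_l\,d(\nu-\nu_0)=O(\theta^{17/2}). \tag{16}
$$
In particular, $\int(1+\omega^2)^{-2}d\nu=O(\theta^4)$. For $I_j:=[x_j-\theta/2,x_j+\theta/2)$, the case $l=0$ also gives
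$$\sum_j\nu(I_j)\le\sum_jm_j+O(\theta^5).$$
Splitting the integral for $h(s_j)-s_jh(1)$ over $I_j$ and its complement yields
$$J_j:=\int_{I_j}\frac{d\nu(\omega)}{s_j-i\omega}=\Lambda+i\pi\sigma_j+O(\theta^3).$$
By the Cauchy–Schwarz inequality, $\nu(I_j)\ge\theta^4b_j|J_j|^2/{\rm Re}\,J_j\ge m_j-O(\theta^7)$. If $|\sigma_j|\ge3$, this lower bound increases by $8\pi^2\theta^4b_j/\Lambda$, which contradicts the bound on the total mass. Thus all $\sigma_j=\pm1$.

For these signs, consider
$$R_l(\omega):=f_l(\omega)\prod_j\frac{(\omega^2-\xi_j^2)^2}{(\omega^2+s_j^2)(\omega^2+\bar s_j^2)}.$$
It is nonnegative and vanishes on the support of $\nu_\sigma$. At the nonreal nodes, its coefficients $c_\lambda$ are $O(\theta^4)$, and $h-h_{\nu_\sigma}=O(\theta^6)$. At the real nodes, its coefficients are those of $f_l$ up to $O(\theta^4)$, and $h-h_{\nu_\sigma}=O(\theta^8)$. By (14)–(16),
$$
0\le\int R_l\,d(\nu-\nu_\sigma)=\int f_l\,d(\nu-\nu_\sigma)+O(\theta^{10})=-f_l'(1)\,\beta\,\theta^8\sum_j\sigma_ja_j+O(\theta^{17/2}).
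$$
Since $f_0'(1)<0<f_1'(1)$, the integer $\sum_j\sigma_ja_j$ is $O(\theta^{1/2})$, and hence zero. ∎

**Remark V.2.** The reduction uses exponentially small margins. It does not exclude efficient approximation of the time-invariant optimum to a fixed accuracy. ◁

## VI. Conclusion

We have shown that the least Gaussian output noise of a private stabilizing controller is $c\gamma_*/\mu$, and that linear periodic controllers with one state approach it. The gain $\gamma_*$ equals the radial bound for four or more identical plants, and for plants whose gain peaks on the positive real axis. For bounded spectral radius, the worst-case ratio between the two grows exponentially in $\sqrt n$. Time invariance can increase the least gain without bound, and it makes the exact problem NP-hard.

Three questions remain open. We do not know whether two or three copies suffice for equality. We have no closed formula for a general single plant. Finally, the constructed controllers may have long periods and large transients, and the least noise under a prescribed bound on the tracking variance is not determined here.

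## Appendix: Proof of Lemma III.7

Let
$$L:=\frac{r-1}{r+1},\qquad\varphi:=\frac{Le^{-\sqrt n}}{4n},\qquad F:=\{\pm r,z_1,\bar z_1,z_2,\bar z_2\}.$$
Call a point of the circle $|z|=r$ *allowed* if it is not a pole and its angular distance from $F$ is at least $\varphi$. Two points of this circle at angular distance at least $\varphi$ satisfy $|z-z'|\ge2r\varphi/\pi$ and $|1-z\bar z'|^2=(r^2-1)^2+|z-z'|^2$. Hence
$$\frac1{d(z,z')}\le1+\frac{\pi(r^2-1)}{2r\varphi}\le1+8\pi\rho ne^{\sqrt n}<\frac1{d_0}.$$
Every allowed point thus has the required separation.

Let $\Gamma>0$ be the supremum of $\|P\|$ over the allowed points. We must show that $\gamma_0\Gamma>1$, and we may assume $\Gamma<\infty$. For complex unit vectors $a,b$, let $G(\zeta):=a^*P(r\zeta)b/\Gamma$, and suppose that $G\not\equiv0$.

On the unit circle, $g:=\log|G|$ is a constant plus a signed sum of at most $2n$ functions $\log|\zeta-\lambda|$. These functions have bounded mean oscillation, uniformly in $\lambda\in\mathbb C$. This is classical for $|\lambda|=1$, and the other cases are Poisson averages of that case up to constants. The mean oscillation of $g$ on every arc is therefore at most $\kappa_2n$, with $\kappa_2$ absolute.

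Let $J$ be an arc of length $24\varphi$ centered at a point of $F/r$. The excluded points have total length at most $12\varphi$, so $g\le0$ on at least half of $J$. The mean of $g$ on $J$ is then at most $2\kappa_2n$, and $\int_Jg^+\le3\kappa_2n|J|$. Summing over $F$ gives $\int g^+\le\kappa_3n\varphi$, with $\kappa_3$ absolute.

Write $|\zeta|=(1-X)/(1+X)$ with $0<X<1$. The Poisson kernel at $\zeta$ is at most $1/X$. For the eigenvalues $\lambda_j$ of $A$ with $|\lambda_j|<r$, counted with multiplicity, put $X_j:=(r-|\lambda_j|)/(r+|\lambda_j|)$. The Poisson–Jensen formula gives
$$\log|G(\zeta)|\le\frac{\kappa_3n\varphi}{X}+\sum_j\log\frac{X+X_j}{|X-X_j|}.$$
The right-hand side does not depend on $a$, $b$ or $\arg\zeta$. Since
$$\int_0^\infty\log\frac{X+X_j}{|X-X_j|}\,\frac{dX}{X}=\frac{\pi^2}2,$$
there is $X\in[Le^{-\sqrt n},L]$ at which the sum is at most $\pi^2\sqrt n/2$. The radius $r':=r(1-X)/(1+X)$ lies in $[1,r)$, so
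$$\frac1{\gamma_{\rm rad}}\le M(r')\le\Gamma\exp\Big(\frac{\kappa_3}4+\frac{\pi^2}2\sqrt n\Big).$$
Any $\kappa_1>\kappa_3/4+\pi^2/2$ proves the lemma. ∎
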